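# Certifying versus Explaining Total Correlation in High-Dimensional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlation explanation bounds the total correlation in data by learning a pointwise score and averaging it. We determine how many samples any other method could save. Suppose that an arbitrary distribution-free procedure certifies $\tau\geq 1$ nats of total correlation from $N$ samples. We show that a score explaining the same amount, up to any fixed additive error, can be learned from $O(\tau N^2)$ joint samples and polynomially many draws from the marginals. This holds for any number of variables on any domains. The rate is optimal: there are binary distributions on which $N$ samples certify almost all of the total correlation, while every learner pays $\Omega(N^2)$ samples for each nat it explains. A gap appears even for a single binary latent factor behind $n$ variables. There, 24 samples certify a constant fraction of the total correlation, but explaining that fraction takes $\Omega(\sqrt n)$ samples.

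---

This paper asks how far one can improve on learned representations as a way of measuring dependence. Ver Steeg and Galstyan [1] showed that every hierarchical representation gives a lower bound on the total correlation [2] of its input. Their method, Correlation Explanation (CorEx), evaluates the bound by averaging a learned function $\log Z(x)$, which they call the point-wise total correlation. They argue that few samples are needed because $Z$ is built from low-dimensional marginals. Variational estimators of mutual information follow the same plan [3, 4]. However, a valid confidence bound does not have to fit anything. It could count collisions or search for algebraic relations among the samples.

We compare learned scores with *all* valid confidence bounds and find the exact rate of exchange. Explaining the $\tau$ nats that some procedure certifies from $N$ samples takes $\Theta(\tau N^2)$ joint samples in the worst case. The upper bound limits every possible improvement on the approach of [1], and our examples show that the whole of the remaining improvement can be realized.

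The main general limitation known is due to McAllester and Stratos [5], who proved that $N$ samples certify at most $2\log N+O(1)$ nats between two variables. That result caps all estimators at once and does not compare them on a given distribution. Conversions from tests to predictors are known in other settings. Vadhan and Zheng [6, 7], and more generally Hu and Vadhan [8], relate pseudoentropy to predictive loss for single-sample distinguishers and a predicted variable on a small alphabet. Vadhan [9] and Kothari and Livni [10] convert refutation algorithms into learners of binary labels, the latter with $O(N^3)$ samples. In the other direction, estimation is known to save a square root over prediction in linear regression [11], and a logarithm of the alphabet size over learning in the case of entropy [12]. Our examples have both savings at once, and our upper bound shows that nothing more can be saved. To our knowledge, neither statement was known.

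Total correlation presents two particular obstacles. The distributions with small total correlation do not form a convex set. Also, a score must be normalized under an unknown product of marginals, where the relevant events can have probability $e^{-\tau}$ and will never be sampled.

Sec. 1 fixes notation and Sec. 2 states the results. Sec. 3 constructs the score and Sec. 4 accounts for its cost. The examples are in Sec. 5, and Sec. 6 concludes.

## 1 Background

Let $X=(X_1,\ldots,X_n)$ have distribution $p$ on $\mathcal X=\prod_i\mathcal X_i$, where each $\mathcal X_i$ is a standard Borel space. Write $\pi=\prod_i p_i$ for the product of its marginals and $D$ for KL divergence. Logarithms are natural. The total correlation is
$$TC(p)=D(p\,\|\,\pi),$$
which equals $\sum_iH(X_i)-H(X)$ on finite domains. For any distribution $q$ and any product distribution $\nu$,
$$D(q\,\|\,\nu)=TC(q)+\sum_iD(q_i\,\|\,\nu_i)\ \ge\ TC(q).\tag{1}$$

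As in [1], a *hierarchical representation* is a Markov chain $X=Y^0,Y^1,\ldots,Y^r$ in which the discrete factors $Y^k_j$ of each layer are independent given the layer below. With
$$TC_L(X;Y)=\sum_iI(Y:X_i)-\sum_jI(Y_j:X),$$
the main bound of [1] is $TC(p)\ge\sum_{k=1}^rTC_L(Y^{k-1};Y^k)$.

We will use the fact that a random sign with mean $m$ has entropy $H$ satisfying
$$m^2/2\ \le\ \log2-H\ \le\ m^2\log2.\tag{2}$$
This follows from the series $\log 2-H=\sum_{k\ge1}m^{2k}/(2k(2k-1))$.

## 2 Certificates and Explanations

**Definition.** An $N$-sample *certificate* is a possibly randomized statistic $C$ of $N$ iid samples such that $\Pr_q[C>TC(q)]\le1/3$ for every distribution $q$ on $\mathcal X$. It *certifies $\tau$ for $p$* if $\Pr_p[C>\tau]\ge2/3$.

A certificate must be valid for all distributions, but it may be designed to be large only for a few.

**Definition.** A *score* is a bounded measurable function $Z\geq0$ on $\mathcal X$ with $\mathbb E_\pi Z>0$. The amount it *explains* is
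$$S(Z)=\mathbb E_p\log Z-\log\mathbb E_\pi Z.$$

The Donsker–Varadhan inequality [13] says that $S(Z)\le TC(p)$. On a finite domain, any model distribution $q$ gives the score $q/\pi$, which explains $TC(p)-D(p\|q)$.

The point-wise total correlation of [1] is $\log Z$ for the score
$$Z(x)=\prod_j\sum_{y_j}t(y_j)\prod_i\left(\frac{t(x_i|y_j)}{p_i(x_i)}\right)^{\alpha_{i,j}},$$
where $t$ denotes fitted probability tables. For nonnegative weights with $\sum_j\alpha_{i,j}\le1$, Hölder's inequality gives $\mathbb E_\pi Z\le1$. The mean of $\log Z$ on fresh data is then at most $S(Z)$.

Scores also cover hierarchies of any depth. On finite domains, with $Y^{r+1}$ constant, the bound of [1] telescopes to
$$\sum_iH(X_i)+H(Y^{1:r}|X)-\sum_{k=0}^r\sum_iH(Y^k_i|Y^{k+1}).$$
The conditional distributions in the last term depend on $p$ and have to be fitted. We obtain the *fitted bound* by replacing each $H(Y^k_i|Y^{k+1})$ with the cross-entropy $-\mathbb E\log t(Y_i^k|Y^{k+1})$ of a table. The following observation is essentially the variational reading of CorEx in [14].

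**Theorem 2.1.** *Hierarchies as Scores.* On finite domains, every fitted bound is at most $S(q/\pi)$ for a model $q$ determined by the tables. Conversely, for every model $q$, some fitted hierarchy attains $S(q/\pi)$.

*Proof.* The product of the tables is a distribution $t(x,y^{1:r})$. Let $q$ be its marginal on $x$. The fitted bound equals
$$\mathbb E\log\frac{t(X,Y^{1:r})}{\pi(X)\,p(Y^{1:r}|X)},$$
which is at most $\mathbb E_p\log(q/\pi)$ by Jensen's inequality. For the converse, take $Y^k=(X_1,\ldots,X_{n-k})$ for $k<n$. Let the tables copy the retained variables and use the conditionals of $q$ for the deleted ones. ∎

**Theorem 2.2.** *Completeness of Explanation.* Let $C$ be an $N$-sample certificate, let $\tau>0$ and $0<\epsilon\leq1$, and set
$$M=N\left\lceil576N\left(\tau+\log(3/\epsilon)\right)\right\rceil.$$
There is a learner that uses fewer than $2M$ samples from $p$, together with $\lceil6Mn/\epsilon\rceil$ independent draws from each marginal, and has the following guarantee. For every $p$ for which $C$ certifies $\tau$, it outputs a score with
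$$\mathbb E\,S(Z)\ge\tau-\epsilon.$$

**Corollary 2.3.** On finite domains, $M+\lceil3\sum_i|\mathcal X_i|/\epsilon\rceil$ samples in total suffice to learn a model $q$, and hence a fitted hierarchy, with $\mathbb E\,S(q/\pi)\ge\tau-\epsilon$.

*Proof.* Both statements are proved in Sec. 3. ∎

**Theorem 2.4.** *Lower Bound on Explanation.* Let $b\ge0$ and $d\ge2$ be integers, and put $B=2^b$ and $n=b+2d$. There is a family of distributions on $\{0,1\}^n$, each with uniform marginals and total correlation $d\log2$, with the following properties.

(a) For each $0<\epsilon<1$, a single certificate with $O(\epsilon^{-4}\sqrt B)$ samples certifies $(1-\epsilon)d\log2-\log(4d)$ for every member.

(b) For every learner that knows the marginals and uses $M$ samples, some member has
$$\mathbb E\max\{S(Z),0\}\le(M/B+3)\log2.$$

*Proof.* The family is defined in Sec. 5 and analyzed in Sec. B. ∎

Given sufficiently large $N$ and $\tau$, take $\epsilon=1/2$, $B=\Theta(N^2)$ and $d=\Theta(\tau)$. Then $N$ samples certify $\tau$, while explaining even $\tau/2$ takes $\Omega(\tau N^2)$ samples. Thus Thm. 2.2 is optimal in both parameters simultaneously. The example uses only $n=O(\tau+\log N)$ binary variables, so the total sample count in Cor. 2.3 is also optimal on it.

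## 3 Optimized Scores

Let $T(x^{(1)},\ldots,x^{(N)})$ be the probability that $C>\tau$ when the given samples are presented in random order. This function is symmetric and takes values in $[0,1]$. By assumption,
$$\mathbb E_{p^N}T\ge2/3,\qquad\text{and}\qquad\mathbb E_{q^N}T\le1/3\ \text{ whenever }TC(q)\le\tau.\tag{3}$$

### 3.1 A Fixed Reference

First fix a product distribution $\nu$ with finite support $\Omega$, and consider
$$\mathcal K=\{q:D(q\|\nu)\le\tau\}.$$
This set is compact and convex. By Eqs. 1 and 3, every $q\in\mathcal K$ has $\mathbb E_{q^N}T\le1/3$, whether or not $\nu$ resembles $\pi$. So $T$ separates the data from $\mathcal K$ using $N$ samples at a time. We will construct a function $G$ of one sample whose mean does the same.

### 3.2 Iterative Construction

We combine a hybrid argument with multiplicative weights and KL projections, as in [7]; see [10] for the use of hybrids in refutation. Using one hybrid per batch of data would cost on the order of $\tau N^3$ samples. We use all $N$ hybrids of a batch together and save a factor of $N$ by bounding the variance of their sum.

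The input is a sequence $u_1,\ldots,u_M\in\Omega$, divided into $R$ consecutive batches of size $N$. Set $q^1=\nu$ and $\lambda=1/(12N)$. In round $t$, with batch $z_1,\ldots,z_N$, define
$$f_{t,k}(u)=\mathbb E\,T(z_1,\ldots,z_{k-1},u,w_{k+1},\ldots,w_N),\qquad w_l\overset{\text{iid}}{\sim}q^t,$$
$$h_{t,k}=f_{t,k}-\mathbb E_{q^t}f_{t,k},\qquad F_t=\sum_{k=1}^Nh_{t,k}.$$
Then update
$$\tilde q^t\propto q^te^{\lambda F_t},\qquad q^{t+1}=\arg\min_{q\in\mathcal K}D(q\|\tilde q^t).\tag{4}$$
After the last round put $G=\sum_tF_t$. Output $q\propto\nu e^{\theta G}$, where $\theta>0$ is chosen so that $D(q\|\nu)=\tau$. There is at most one such $\theta$. If there is none, output $q=\nu$.

In the next subsection $\nu$ will depend on the data. We therefore state the guarantee for a fixed list of points in random order.

**Theorem 3.1.** *Held-Out Guarantee.* Let $R\ge144N\tau$ and $M=RN$. Let $u_1,\ldots,u_{2M}$ be a uniformly random ordering of a fixed list of points in $\Omega$. Run the construction on the first $M$ points, and let $\bar T$ be the mean of $T$ over the $R$ batches. Except with probability $e^{-R/(288N)}$,
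$$\bar T\ge\frac7{12}\quad\Longrightarrow\quad\frac1M\sum_{l=M+1}^{2M}\log\frac{q(u_l)}{\nu(u_l)}>\tau.$$

The proof is in Sec. A.

### 3.3 Unknown Marginals

We now build the reference from the data, including the point at which the score is evaluated. This device is familiar from conformal prediction [15] and contrastive estimation [16, 4]. Here we need two symmetries at once. A point drawn from $p$ should be exchangeable with whole rows of data, which makes its score large. A point drawn from $\pi$ should be exchangeable with most of the data one column at a time, which normalizes the score. Padding the columns with independent marginal draws provides both.

*Proof of Thm. 2.2.* Put $\eta=\epsilon/3$ and $\ell=\tau+\log(1/\eta)$, so that $M=RN$ with $R=\lceil576N\ell\rceil$. The learner draws rows $u_1,\ldots,u_{2M-1}$ from $p$, and $P=\lceil2Mn/\eta\rceil$ padding values from each marginal, all independently.

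To evaluate the score at $x$, set $u_{2M}=x$. Let $\nu_i$ be the empirical distribution of the $2M+P$ values now in column $i$, and let $\nu=\prod_i\nu_i$. Run Sec. 3.2 on $u_1,\ldots,u_M$ to obtain $q$, and return
$$Z(x)=\frac{q(x)}{\nu(x)}+\eta.$$
Both $q$ and $\nu$ depend on $x$. The score lies between $\eta$ and $(2M+P)^n+\eta$.

*First let $x\sim p$.* The $2M$ rows are then iid. Conditional on the padding and the unordered list of rows, $\nu$ is fixed and the order is uniform, so Thm. 3.1 applies. Unconditionally, Eq. 3 and Hoeffding's inequality give $\Pr[\bar T<7/12]\le e^{-R/72}$. Hence the average
$$\frac1M\sum_{l>M}\log\left(\frac{q(u_l)}{\nu(u_l)}+\eta\right)$$
exceeds $\tau$ except with probability $2e^{-2\ell}$. It is always at least $\log\eta=\tau-\ell$.

Permuting the last $M$ rows changes neither $q$ nor $\nu$. All terms of the average therefore have the same expectation, and the last term is $\log Z(x)$. Since $2\ell\le e^\ell$ and $e^{-\ell}\le\eta$,
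$$\mathbb E\,\mathbb E_p\log Z\ \ge\ \tau-2\ell e^{-2\ell}\ \ge\ \tau-\eta.\tag{5}$$

*Now let $x\sim\pi$.* Condition on $u_1,\ldots,u_{2M-1}$ and, for each $i$, on the multiset formed by $x_i$ and the padding of column $i$. This determines $\nu$ and $q$. The conditional law of $x$ is $\prod_i\mu_i$, where $\mu_i$ is the empirical distribution of the $i$th multiset. Since $\mu_i\le\frac{2M+P}{P+1}\nu_i$,
$$\mathbb E\,\mathbb E_\pi Z\ \le\ (1+2M/P)^n+\eta\ \le\ e^\eta+\eta\ \le\ e^{2\eta}.$$
By Jensen's inequality, $\mathbb E\log\mathbb E_\pi Z\le2\eta$. Together with Eq. 5 this gives $\mathbb E\,S(Z)\ge\tau-3\eta$. ∎

*Proof of Cor. 2.3.* From $P=\lceil\sum_i|\mathcal X_i|/\eta\rceil$ separate samples, form the add-one estimates $\nu_i(a)=(c_{i,a}+1)/(P+|\mathcal X_i|)$, where $c_{i,a}$ counts the value $a$ in column $i$. A binomial count satisfies $\mathbb E[p_i(a)/(c_{i,a}+1)]\le1/(P+1)$. Jensen's inequality then gives
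$$\mathbb E\,D(\pi\|\nu)\le\sum_i\log\frac{P+|\mathcal X_i|}{P+1}\le\eta.$$

Run Sec. 3.2 with this $\nu$ on $M$ new samples, and output $q'=(q+\eta\nu)/(1+\eta)$. The argument for Eq. 5 applies, with the held-out rows appearing only in the analysis. It gives $\mathbb E\,\mathbb E_p\log(q'/\nu)\ge\tau-2\eta$. Finally, $S(q'/\pi)=\mathbb E_p\log(q'/\nu)-D(\pi\|\nu)$. ∎

## 4 Complexity and Scope

**Sample complexity.** Fix $\epsilon$ and let $\tau\ge1$. For binary variables, Cor. 2.3 uses $O(\tau N^2+n)$ samples in total. On unrestricted domains, each marginal draw can be taken from a separate joint sample, for a total of $O(n^2\tau N^2)$. No smoothness or bound on density ratios is needed.

**Mutual information.** For $n=2$ we have $\tau=O(\log N)$ by [5]. So every $N$-sample distribution-free lower confidence bound on mutual information is matched, up to $\epsilon$, by a Donsker–Varadhan critic learned from $O(N^2\log N)$ samples, in any dimension.

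**Computation.** Our results concern samples. The construction takes exponential time in general, and its output need not have the log-linear form that makes CorEx fast. The lower bounds hold for learners with unlimited time.

## 5 Examples

**Hidden self-dual codes.** For each $a\in\{0,1\}^b$, fix a symmetric $d\times d$ matrix $Q_a$ over $\mathbb F_2$ with ones on the diagonal. Draw $A\in\{0,1\}^b$ and $U\in\mathbb F_2^d$ uniformly and independently, and set
$$X=(A,V),\qquad V=(U,Q_AU).$$
The choices of matrices give the family in Thm. 2.4. No row of $Q_a$ is zero, so every bit of $X$ is unbiased. Since $H(X)=(b+d)\log2$, the total correlation is $d\log2$.

Define $\omega((u,v),(u',v'))=u\cdot v'+u'\cdot v$. Because $Q_a$ is symmetric, any two samples with the same label $A$ satisfy $\omega(V,V')=0$. Such pairs appear after about $\sqrt B$ samples. This relation can hold with high probability only if the entropy of $V$ given $A$ is at most about $d$ bits. Checking one parity per pair therefore certifies about $d$ bits of dependence. A learner, on the other hand, gains only about one bit of predictive accuracy from each earlier sample with the same label.

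The one-layer representation $Y=(A,U)$ has $TC_L(X;Y)=TC(p)$ for every member of the family. An optimal representation is thus known in advance, and the entire cost lies in fitting the tables that exhibit its value. By Thm. 2.1, no choice of depth or width reduces that cost.

**A single weak factor.** The gap does not depend on algebraic structure. Let $Y$ be a uniform sign. Given $Y$, let $X_1,\ldots,X_n$ be independent signs with means $\rho\,\xi_iY$, where $\xi\in\{\pm1\}^n$ is unknown. This is the simplest latent structure that CorEx is designed to find.

**Theorem 5.1.** *Gap for One Binary Factor.* Let $n\ge10^4$ and $\rho^2=100/\sqrt n$. For every $\xi$ we have $TC(p)\le100\sqrt n$, and a single 24-sample certificate, computable in time $O(n)$, certifies $2\sqrt n$. For every learner with $M$ samples, some $\xi$ has
$$\mathbb E\max\{S(Z),0\}\le2\cdot10^4M+\log2.$$

The proof is in Sec. C. As observed in [1], each marginal can be estimated to fixed accuracy from a constant number of samples. Thm. 5.1 shows that this does not extend to explaining a constant fraction of the total correlation. For this model a constant sample complexity is nevertheless achievable, by a method that fits no score.

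## 6 Conclusions

Learned scores can recover all the total correlation that any distribution-free method certifies, and the worst-case price is $\Theta(N^2)$ joint samples per nat. The principle of bounding dependence by explaining it is therefore complete up to a polynomial overhead. It is not sample-optimal, even for one latent factor.

Two questions remain. On unrestricted domains we do not know whether the extra marginal draws in Thm. 2.2 can be removed. It would also be useful to identify the efficient certificates that admit an efficient conversion, since these would yield new learning algorithms.

---

# Supplementary Material

## A Proof of Theorem 3.1

We show that $G$ has mean at most $R/6$ under every member of $\mathcal K$, and a larger mean on the held-out points.

**Variance of one round.** Fix $t$, $k$ and the batch. With $w_l$ iid from $q^t$, let
$$T'=T(z_1,\ldots,z_{k-1},w_k,\ldots,w_N).$$
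By symmetry of $T$, we have $\mathbb E[T'|w_l]-\mathbb ET'=h_{t,k}(w_l)$ for each $l=k,\ldots,N$. These are projections of $T'-\mathbb ET'$ onto mutually orthogonal subspaces. Bessel's inequality gives
$$(N-k+1)\,\mathbb E_{q^t}h_{t,k}^2\le\operatorname{Var}T'\le1/4.$$
By the triangle inequality,
$$\left(\mathbb E_{q^t}F_t^2\right)^{1/2}\le\sum_{j=1}^N\frac1{2\sqrt j}\le\sqrt N.$$
Also $\mathbb E_{q^t}F_t=0$ and $|\lambda F_t|\le1$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we obtain
$$\log\mathbb E_{q^t}e^{\lambda F_t}\le\lambda^2N.\tag{6}$$

**The mean on $\mathcal K$.** Csiszár's inequality [17] states that if $q^*$ minimizes $D(\cdot\|\tilde q)$ over a convex set, then $D(\sigma\|\tilde q)\ge D(\sigma\|q^*)+D(q^*\|\tilde q)$ for every $\sigma$ in the set. For $\sigma\in\mathcal K$, Eqs. 4 and 6 therefore give
$$D(\sigma\|q^{t+1})\le D(\sigma\|\tilde q^t)\le D(\sigma\|q^t)-\lambda\,\mathbb E_\sigma F_t+\lambda^2N.$$
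Sum over $t$ and use $D(\sigma\|q^1)\le\tau$. This yields
$$\mathbb E_\sigma G\le\frac\tau\lambda+\lambda NR=12N\tau+\frac R{12}\le\frac R6.\tag{7}$$

**The mean on held-out points.** For $k\ge2$ we have $\mathbb E_{q^t}f_{t,k}=f_{t,k-1}(z_{k-1})$. Each round thus telescopes:
$$\sum_kh_{t,k}(z_k)=T(z_1,\ldots,z_N)-\mathbb E_{(q^t)^N}T.$$
Write $h_j=h_{t,k}$ for $j=(t-1)N+k$. Since $q^t\in\mathcal K$,
$$\sum_{j=1}^Mh_j(u_j)\ge R(\bar T-1/3).\tag{8}$$

The function $h_j$ is determined by $u_1,\ldots,u_{j-1}$, and its values lie in an interval of length one. Let $G_j=h_1+\cdots+h_j$, with $G_0=0$. Let $\operatorname{av}_j$ denote the average over $u_{j+1},\ldots,u_{2M}$, and define
$$\Delta_j=h_j(u_j)-\operatorname{av}_jG_j+\operatorname{av}_{j-1}G_{j-1}.$$
Given $u_1,\ldots,u_{j-1}$, the point $u_j$ is uniform on the remaining list, and
$$\operatorname{av}_jG_j=\frac{(2M-j+1)\operatorname{av}_{j-1}G_j-G_j(u_j)}{2M-j}.$$
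The conditional mean of $\Delta_j$ is therefore $\operatorname{av}_{j-1}(h_j-G_j+G_{j-1})=0$.

Up to a term determined by the past, $\Delta_j$ equals $h_j(u_j)+G_j(u_j)/(2M-j)$. Its conditional range has length at most $1+j/(2M-j)\le2$. The Azuma–Hoeffding inequality gives
$$\Pr\left[\sum_{j=1}^M\Delta_j\ge\frac R{12}\right]\le\exp\left(-\frac{2(R/12)^2}{4M}\right)=e^{-R/(288N)}.$$
Outside this event, if $\bar T\ge7/12$, Eq. 8 gives
$$\operatorname{av}_MG=\sum_jh_j(u_j)-\sum_j\Delta_j>\frac R4-\frac R{12}=\frac R6.\tag{9}$$

**The output.** Suppose Eq. 9 holds. As $\theta\to\infty$, the distribution proportional to $\nu e^{\theta G}$ tends to $\nu$ conditioned on the maximizers of $G$. Under this limit the mean of $G$ exceeds $R/6$, so by Eq. 7 its divergence from $\nu$ exceeds $\tau$. By continuity, some $\theta>0$ gives $D(q\|\nu)=\tau$. For this $q$,
$$\log\frac{q(u)}{\nu(u)}=\tau+\theta\,\big(G(u)-\mathbb E_qG\big).$$
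Since $q\in\mathcal K$, Eqs. 7 and 9 show that the held-out average exceeds $\tau$. ∎

## B Proof of Theorem 2.4

The certificate combines the Hadamard matrix bound behind the inner-product extractor [18] with collision testing [19]. A related contrast between testing and learning is known for quantum stabilizer states [20].

**Orthogonality bounds entropy.** Let $\sigma$ be any distribution on $\mathbb F_2^{2d}$, and let $\kappa=\mathbb E(-1)^{\omega(V,V')}$ for independent $V,V'\sim\sigma$. We claim that
$$H(\sigma)\le\left(1+\sqrt{1-\kappa}\right)d\log2+\log(4d).\tag{10}$$

Call $v$ *light* if $\sigma(v)\le2^{-d}/d$, and let $s$ be the total mass of the light points. The matrix $(-1)^{\omega(v,v')}$ has orthogonal rows and operator norm $2^d$. Pairs of light points thus contribute at most $2^d\sum_{v\text{ light}}\sigma(v)^2\le s/d$ to $\kappa$. All other pairs contribute at most $1-s^2$. Hence $s(s-1/d)\le1-\kappa$, and so $s\le1/d+\sqrt{1-\kappa}$.

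At most $d2^d$ points are not light. Conditioning on whether $V$ is light gives
$$H(\sigma)\le\log2+(1-s)\log(d2^d)+2sd\log2\le(1+s)d\log2+\log(2d).$$
Substituting the bound on $s$ proves Eq. 10.

**Three statistics.** Let $q$ be an arbitrary distribution of $(A,V)$, and let $\kappa_a$ be the value of $\kappa$ for the law of $V$ given $A=a$. Define
$$c_1=B\sum_aq(a)^2,\qquad c_2=B\sum_aq(a)^2\kappa_a,\qquad c_3=\frac1{2d}\sum_{i=1}^{2d}\left(\mathbb E(-1)^{V_i}\right)^2.$$
Always $c_1\ge1$. Every member of our family has $(c_1,c_2,c_3)=(1,1,0)$.

Set $\eta=\epsilon^2/10$, and suppose that
$$c_1\le1+\eta,\qquad c_2\ge1-\eta,\qquad c_3\le\eta.\tag{11}$$
Every real $w$ satisfies $w\le2w^2+(w-1)^2$. Apply this to $w=Bq(a)$, multiply by $1-\kappa_a\in[0,2]$, and average over $a$. We obtain
$$\sum_aq(a)(1-\kappa_a)\le2(c_1-c_2)+2(c_1-1)\le6\eta.$$
By Eq. 10 and concavity of the square root,
$$H(V|A)\le(1+\sqrt{6\eta})\,d\log2+\log(4d).$$
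By Eq. 2, $\sum_iH(V_i)\ge2d(1-\eta)\log2$. Since $\sum_iH(A_i)\ge H(A)$,
$$TC(q)\ge\sum_iH(V_i)-H(V|A)\ge\tau_0,$$
where
$$\tau_0=(1-2\eta-\sqrt{6\eta})\,d\log2-\log(4d)>(1-\epsilon)d\log2-\log(4d).$$

**Proof of (a).** The quantities $c_1,c_2,c_3$ are the expectations, over two independent samples, of the kernels
$$B\,\mathbb I[A=A'],\qquad B\,\mathbb I[A=A'](-1)^{\omega(V,V')},\qquad\frac1{2d}\sum_i(-1)^{V_i+V_i'}.$$
Let $\hat c_j$ be the average of the $j$th kernel over all pairs among $N=\lceil1152\sqrt B/\eta^2\rceil$ samples.

Hoeffding's variance formula [21] gives $\operatorname{Var}\hat c_j\le4\zeta_1/N+4\zeta_2/N^2$. Here $\zeta_2$ is the variance of the kernel, and $\zeta_1$ is the variance of its conditional mean given one sample. For the first two kernels,
$$\zeta_1\le B^2\sum_aq(a)^3\le\sqrt B\,c_1^{3/2},\qquad\zeta_2\le Bc_1.$$
For the third, both are at most one. In every case $\operatorname{Var}\hat c_j\le8c_1^2\sqrt B/N$. By Chebyshev's inequality, with probability at least $2/3$,
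$$|\hat c_j-c_j|\le\eta c_1/4\qquad\text{for }j=1,2,3.\tag{12}$$

The certificate outputs $\tau_0$ if $\hat c_1\le1+\eta/4$, $\hat c_2\ge1-\eta/4$ and $\hat c_3\le\eta/4$. Otherwise it outputs zero.

Suppose Eq. 12 holds and the three checks pass. Then $c_1\le(1+\eta/4)/(1-\eta/4)\le1+\eta\le2$. The errors in Eq. 12 are thus at most $\eta/2$, Eq. 11 follows, and $\tau_0\le TC(q)$. This proves validity for every $q$. For members of our family, Eq. 12 implies that the checks pass. ∎

**Proof of (b).** We begin with a bound that holds for any prior on distributions over $\{0,1\}^n$ with uniform marginals. Given a learned score $Z$, put $q=\pi Z/\mathbb E_\pi Z$ and $q'=(q+\pi)/2$. Then
$$\mathbb E_p\log(q'/\pi)\ge\max\{S(Z),0\}-\log2.$$
The expected cross-entropy of $q'$ on a fresh sample $X$ is at least $H(X|\text{data})$. Hence
$$\mathbb E\max\{S(Z),0\}\le(n+1)\log2-H(X|\text{data}).\tag{13}$$

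Now draw the matrices independently and uniformly. Then $Q_a=I+Q_a'$, where $Q_a'$ is a uniformly random alternating bilinear form. In any basis, the entries of this form above the diagonal are independent uniform bits.

Condition on the data and on the fresh label $A=a$. Suppose that $k$ data points have this label, with $U$-components $u_1,\ldots,u_k$. All that the data reveal about $Q'_a$ is the vectors $Q_a'u_1,\ldots,Q_a'u_k$.

Assume $j=d-k\ge1$. With probability at least $1-2^{-j}$, the fresh $U$ lies outside the span of the $u_l$. In that case, take a basis of this span, add $U$, and complete it to a basis of $\mathbb F_2^d$. This requires at least $j-1$ further vectors $w$. The entries $w^\top Q_a'U$ remain independent and uniform given the data, and they are determined by $U$ and $Q_aU$.

The entropy of $Q_aU$ given $U$ is therefore at least $(1-2^{-j})(j-1)\ge d-k-2$ bits. The last bound is trivial when $k\ge d$. Since $(A,U)$ is uniform and independent of the data, and $\mathbb Ek=M/B$,
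$$H(X|\text{data})\ge(b+2d-M/B-2)\log2.$$
Eq. 13 gives the claim on average over the family, and hence for some member. ∎

## C Proof of Theorem 5.1

By conditional independence and Eq. 2, $TC(p)\le\sum_iI(X_i:Y)\le n\rho^2=100\sqrt n$.

**Validity of the certificate.** Let $q$ be any distribution on $\{\pm1\}^n$, and let $\pi_q$ be the product of its marginals. For independent $X,X'\sim q$, put $U=(X-X')/2$ and $\Sigma=\mathbb EUU^\top$. We claim that
$$TC(q)\ge\|\Sigma\|_F/8-\sqrt n/4.\tag{14}$$

Assume $\Sigma\ne0$, and let $\Gamma=\Sigma/\|\Sigma\|_F$. Its eigenvalues $\gamma_i$ lie in $[0,1]$ and sum to at most $\sqrt n$. If $X,X'$ are instead drawn from $\pi_q$, the coordinates of $U$ are independent, centered and in $[-1,1]$. Under that law, with $g$ a standard Gaussian vector, Hoeffding's lemma gives
$$\mathbb Ee^{U^\top\Gamma U/4}=\mathbb Ee^{\langle\Gamma^{1/2}g,U\rangle/\sqrt2}\le\mathbb Ee^{g^\top\Gamma g/4}=\prod_i(1-\gamma_i/2)^{-1/2}\le e^{\sqrt n/2}.$$
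Under $q\otimes q$, the mean of $U^\top\Gamma U$ is $\|\Sigma\|_F$. The Donsker–Varadhan inequality for $D(q\otimes q\,\|\,\pi_q\otimes\pi_q)=2TC(q)$ now gives Eq. 14.

From 24 samples, form six independent pairs $(U,U')$ of such differences. Let $J$ be the largest of the six values $|\langle U,U'\rangle|$, and output
$$C=J/40-\sqrt n/4.$$
Since $\mathbb E\langle U,U'\rangle^2=\|\Sigma\|_F^2$, we have $\Pr[J>5\|\Sigma\|_F]\le6/25$. By Eq. 14, $C$ is a certificate.

**Its value on the factor model.** Call a pair $(U,U')$ *good* if each of its two differences comes from samples with opposite values of $Y$. Some pair is good with probability $1-(3/4)^6$.

Condition on all values of $Y$ and take the first good pair. Then $\langle U,U'\rangle$ has mean $\pm n\rho^2=\pm100\sqrt n$ and variance at most $n$. So $J\ge97\sqrt n$ with conditional probability at least $8/9$. It follows that $C>2\sqrt n$ with probability at least $\frac89(1-(3/4)^6)>2/3$.

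**The cost of learning.** Draw $\xi$ uniformly and apply Eq. 13. Conditioning further on the values of $Y$, for the data and for the fresh sample, can only decrease the entropy. Under this conditioning the columns are independent.

Let $m_i$ be the posterior mean of $\xi_i$. The fresh $X_i$ has conditional mean $\pm\rho m_i$, so Eq. 2 gives
$$n\log2-H(X|\text{data})\le\rho^2\sum_i\mathbb Em_i^2.$$
Given $\xi_i$ and the values of $Y$, the $M$ entries of column $i$ are independent. By Eq. 2, each carries at most $\rho^2$ nats about $\xi_i$, so the column carries at most $M\rho^2$. The left inequality of Eq. 2 then yields $\mathbb Em_i^2\le2M\rho^2$. Therefore
$$\mathbb E\max\{S(Z),0\}\le2nM\rho^4+\log2=2\cdot10^4M+\log2$$
on average over $\xi$, and hence for some $\xi$. ∎
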